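# A sharp threshold for model selection within the matrix completion method for causal panel data models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matrix completion estimators for causal panels use an $l_1$ penalty to select among the interactions of $P$ unit covariates and $Q$ time covariates. In an $N\times T$ panel, some sets of $\min(N,T)+1$ interactions are exactly collinear, so the usual lasso theory stops at that model size. We find the true limit for Gaussian covariates and $N\asymp T$. After the factor spaces are projected out, a model with $s$ interactions can be selected from $n$ untreated cells if $s<(1-\varepsilon)n/(2\log PQ)$, and selection fails if $s>(1+\varepsilon)n/(2\log PQ)$. This holds for every treatment pattern with $n\asymp NT$ and every fixed interaction pattern in which no covariate is used too often. The joint nuclear norm and $l_1$ estimator attains the threshold when covariates and factors are nearly uncorrelated. One irrelevant pair of covariates correlated with the factors reduces its capacity to $O(N)$. A polynomial-time modification restores the threshold under such confounding and estimates the average effect on the treated at the parametric rate.

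*Matrix completion; Model selection; Panel data; Kronecker design; Sharp threshold*

## 1 Introduction

Matrix completion estimators impute untreated outcomes from a low-rank factor matrix and a regression on covariates (Athey et al., 2021). The regression contains a term $XHZ$, which multiplies each of $P$ unit characteristics by each of $Q$ aggregate time series. Heiniger (2024) penalizes the entries of $H$ to choose among these $PQ$ interactions, and reports simulations in which the selected model size approaches the true size. That paper contains no selection theorem. Existing lasso theory does not supply one for large models, for three reasons.

1) Any $T+1$ interactions that share a unit covariate are linearly dependent, and so are any $N+1$ that share a time covariate. Eigenvalue conditions that are uniform over supports therefore fail beyond model size $\min(N,T)$, although the panel has $NT$ cells.

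2) The sharp theory of Wainwright (2009) uses the fresh randomness of an irrelevant regressor given the relevant ones. Here an irrelevant interaction may be the product of two covariates that both occur in the true model. It then has no randomness of its own.

3) Each interaction is a matrix of rank one, so it competes directly with the latent factors.

Our main contribution is to locate the limit of selection exactly. With $n$ untreated cells, the lasso that projects out the factor spaces has the threshold
$$s=\frac{n}{2\log (PQ)}$$
for the number $s$ of relevant interactions (Theorem 1). This is also the threshold for $PQ$ fully independent Gaussian regressors. The product structure thus costs nothing to first order, and the treatment pattern matters only through $n$. The support and signs of $H$ are arbitrary, subject to a bound on the number of interactions per covariate that is necessary up to logarithmic factors.

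Our second contribution concerns the joint nuclear norm and $l_1$ estimator. It has the same threshold when the covariates are nearly uncorrelated with the factor structure. If one irrelevant unit covariate is correlated with the loadings and one irrelevant time covariate with the factor, it fails as soon as $s/N\to\infty$. Tuning the two penalties does not help (Theorem 2).

Third, we show that this failure can be avoided. A screening step and two lasso fits attain the threshold whenever the canonical correlations between the covariates and the factor structure are bounded away from one. Refitting then estimates the average treatment effect on the treated (ATET) at the parametric rate (Theorem 3). This provides a working second stage, which Heiniger (2024) lists as a direction for future work.

Section 2 introduces the model and the estimators, and Section 3 states the results. Section 4 gives an example and Section 5 concludes. Appendix A discusses earlier work and Appendix B contains the proofs.

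## 2 Model selection within matrix completion estimators

We observe $N$ units over $T$ periods, with outcomes
$$Y=\Theta\circ W+L^*+XH^*Z+U. \tag{1}$$
Here $W$ is the binary treatment matrix, $\Theta$ contains arbitrary treatment effects, and $U$ is a shock. The columns $x_p$ of $X\in\mathbb R^{N\times P}$ are the unit covariates, and the rows $z_q^\top$ of $Z\in\mathbb R^{Q\times T}$ are the time covariates. Fixed effects are included in $L^*$. We omit regressors that vary freely over units and time. The treated cells form the set $\mathcal M$ and the control cells the set $\mathcal O$. We put $n=|\mathcal O|$ and write $\mathbf P_{\mathcal O}$ for the projection onto the control cells.

Let $A\in\mathbb R^{N\times r}$ be the loadings and $F\in\mathbb R^{T\times r}$ the factors. They define the space
$$\mathcal T=\mathcal T(A,F)=\{Ab^\top+aF^\top: a\in\mathbb R^{N\times r},\ b\in\mathbb R^{T\times r}\}.$$
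The covariates may load on the factor structure, in the spirit of Pesaran (2006):
$$X=A\Gamma_X+\tilde X,\qquad Z^\top=F\Gamma_Z+\tilde Z^\top .$$

Let $S$ be the support of $H^*$ and $s=|S|\ge1$. Let $d$ be the largest number of nonzero entries in a row or column of $H^*$, and let $H_{\min}$ be the smallest nonzero $|H^*_{pq}|$. Put $\ell=\log(PQ)$. Limits are taken as $N\to\infty$, and $c,C$ denote positive constants.

**Assumption 1 (Panel and covariates).**

1. $T\asymp N$, $N\le P,Q\le N^C$, $n\ge cNT$, and $r$ is fixed.
2. $W,A,F,\Gamma_X,\Gamma_Z,H^*$ and $L^*\in\mathcal T$ are nonrandom.
3. All entries of $\tilde X,\tilde Z,U$ are independent. Those of $\tilde X,\tilde Z$ are $\mathcal N(0,1)$ and those of $U$ are $\mathcal N(0,\sigma^2)$, with $\sigma>0$ fixed.
4. $s=o(n)$ and $d\le N/\ell^4$.

Treatment may depend on the loadings and factors in any way, and through them it may be correlated with the covariates. Condition 4 is close to necessary. If $s>n$ or $d>\max(N,T)$, then $H^*$ is not identified even when $S$ and $L^*$ are known.

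The estimator of Heiniger (2024), which we call the *joint estimator*, solves
$$\min_{L,H}\ \frac1{2n}\|\mathbf P_{\mathcal O}(Y-L-XHZ)\|_F^2+\lambda_L\|L\|_*+\lambda_H\|H\|_1, \tag{2}$$
where $\|\cdot\|_1$ is the entrywise norm. Its main version imposes the null hypothesis $\Theta=0$ and uses all cells. In that version, unpenalized two-way fixed effects amount to double centering, which leads to the same model with $N-1$ units and $T-1$ periods.

We also consider the *projected lasso*
$$\min_{B\in\mathcal T,\ H}\ \frac1{2n}\|\mathbf P_{\mathcal O}(Y-B-XHZ)\|_F^2+\lambda_H\|H\|_1. \tag{3}$$
For $A=\mathbf 1_N$ and $F=\mathbf 1_T$, this is the lasso with two-way fixed effects. If the factors are latent, $\mathcal T$ has to be estimated, and we use two further assumptions.

**Assumption 2 (Latent factors).**

1. $L^*=AF^\top$. There is a set $\mathcal I_0$ of never-treated units and a set $\mathcal J_0$ of periods without treatment, both of size at least $cN$.
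2. The singular values of $A$, $F$ and the row submatrices $A_{\mathcal I_0}$, $F_{\mathcal J_0}$ lie in $[c\sqrt N,C\sqrt N]$.
3. $\|\Gamma_X\|_F$, $\|\Gamma_Z\|_F$ and $\|H^*\|_F$ are at most $C$.
4. $s\le Cn/\ell$ and $d\le\sqrt N/\ell^5$.

**Assumption 3 (Penalty level).** $\lambda_H\asymp\sqrt{\ell/n}$.

Assumption 2 allows staggered adoption and treatment reversals. Condition 2 is the usual strong factor condition, and the bound on $H^*$ keeps the average outcome variance bounded. If $A^\top A=NI$, the largest squared canonical correlation between unit covariates and loadings is $\|\Gamma_X\|^2/(1+\|\Gamma_X\|^2)$. Condition 3 only requires it to stay away from one.

**Definition 1 (Screened estimator).**

1. Let $Y_0$ and $z_q^0$ be $Y$ and $z_q$ restricted to the periods $\mathcal J_0$. Keep the series with $\|Y_0z^0_q\|_2\ge N\ell$ and regress each row of $Y_0$ on them. Let $\hat A$ contain the left singular vectors of the residual matrix whose singular values exceed $N^{7/8}$. Obtain $\hat F$ in the same way from the units $\mathcal I_0$ and the unit covariates.
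2. Solve (3) with $\mathcal T(\hat A,\hat F)$. Replace $\hat A,\hat F$ by the singular vectors of the solution $\hat B$ whose singular values exceed $N^{7/8}$.
3. Solve (3) with the updated space and report $\hat H$.
4. Refit (3) with the same space, using only the selected interactions and no penalty. Let $\hat\tau$ be the average over $\mathcal M$ of $Y$ minus the fitted matrix.

Step 1 removes the large interactions, which would otherwise be mistaken for factors.

## 3 Theoretical properties

**Definition 2 (Correct selection and load).** An estimate *selects correctly* if $\operatorname{sgn}\hat H=\operatorname{sgn}H^*$, with $\operatorname{sgn}0=0$. For a nonrandom penalty $\lambda_H>0$, the *load* is
$$\theta=\frac{2\ell}{n}\Big(s+\frac{\sigma^2}{\lambda_H^2}\Big).$$

**Theorem 1 (Sharp threshold).** *Suppose Assumption 1 holds.*

*(a) If $\limsup\theta<1$ and $H_{\min}\ge2\lambda_H$, then with probability tending to one the projected lasso has a unique solution $\hat H$, which selects correctly.*

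*(b) If $\liminf\theta>1$, then with probability tending to one no solution selects correctly, whatever the sizes of the coefficients.*

If $s\le(1-\varepsilon)n/(2\ell)$, part (a) applies with $\lambda_H=2\sigma\sqrt{\ell/(\varepsilon n)}$. If $s\ge(1+\varepsilon)n/(2\ell)$, part (b) applies to every penalty sequence.

**Theorem 2 (The joint estimator).** *Suppose Assumptions 1 and 2 hold, $\Theta=0$, and $\mathcal O$ consists of all cells.*

*(a) Suppose also that Assumption 3 holds, every column of $\Gamma_X$ and $\Gamma_Z$ has norm at most $N^{-1/4}$, and $\sqrt N\ll n\lambda_L\ll\sqrt N\ell^{1/4}$. If $\limsup\theta<1$ and $H_{\min}\ge2\lambda_H$, then with probability tending to one every solution of (2) selects correctly and has $\operatorname{rank}\hat L=r$. If $\liminf\theta>1$, then with probability tending to one no solution selects correctly.*

*(b) Let $r=1$, and suppose row $p_0$ and column $q_0$ of $H^*$ vanish. Let $\Gamma_X=\gamma e_{p_0}^\top$ and $\Gamma_Z=\gamma e_{q_0}^\top$ for a fixed $\gamma\ne0$, and suppose $s/N\to\infty$. Fix $K<\infty$ and a nonrandom grid of at most $N^K$ pairs of positive penalties. With probability tending to one, no solution of (2) on the grid both selects correctly and has $\|\hat H\|_F\le K$.*

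Part (b) covers every data-driven choice from the grid, including cross-validation with the one-standard-error rule. The cause is a conflict between the penalties. Keeping $s$ interactions in the model requires $\sqrt n\lambda_L/\lambda_H\gtrsim\sqrt{s/N}$. Keeping the confounded interaction out requires this ratio to be bounded.

**Theorem 3 (Selection under confounding).** *Suppose Assumptions 1–3 hold, $\limsup\theta<1$ and $H_{\min}\ge2\lambda_H$. With probability tending to one, the screened estimator finds $r$ factors and selects correctly. If $\mathcal M$ is nonempty, then*
$$\hat\tau-\frac1{|\mathcal M|}\sum_{(i,t)\in\mathcal M}\Theta_{it}=O_P\big(|\mathcal M|^{-1/2}\big).$$

The last rate is the one attainable when $L^*$ and $H^*$ are known.

## 4 Illustration

Take a complete panel with $N=T$, $P=Q=N^2$, $\sigma=1$ and one factor, where $A$ and $F$ have entries $\pm1$. Fix $\kappa\in(0,1)$ and put $\lambda_H^2=4\ell/((1-\kappa)n)$. Let $H^*$ be diagonal, with
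$$s=\Big\lfloor \frac{\kappa N^2}{8\log N}\Big\rfloor$$
entries equal to $\pm2\lambda_H$. Then $\theta\to(1+\kappa)/2$ and $\|H^*\|_F^2\to8\kappa/(1-\kappa)$, so all assumptions hold.

Without confounding, the joint estimator selects correctly, although $s$ is far above the collinearity barrier $N$. Now add $0.1A$ to one irrelevant unit covariate and $0.1F$ to one irrelevant time covariate. The outcomes do not change. The joint estimator then fails across the whole penalty grid in the sense of Theorem 2(b), while the screened estimator still selects correctly.

## 5 Conclusion

The number of unit-by-time interactions that can be selected is of the order of the number of control cells divided by a logarithm, and the lasso constant is the same as for independent regressors. Nuclear norm shrinkage preserves this capacity when confounding is weak, but can destroy it when covariates and factors are correlated. Estimating the factor spaces and leaving them unpenalized restores it.

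The results have limits. The threshold belongs to the lasso and is not a bound on every procedure. The idiosyncratic parts of the covariates are independent Gaussian variables. Theorems 2 and 3 need strong factors and a tighter bound on $d$ than Theorem 1. Finally, the positive results use deterministic penalties, and we do not show that cross-validation finds them.

## Appendix A: Background on selection with product regressors

Wainwright (2009) proves the sharp lasso threshold for Gaussian designs with independent rows. We use the same primal–dual witness, and our load $\theta$ has the form found there. The new work lies in evaluating that witness for a product design with deleted cells.

Jokar and Mehrmann (2009) and Duarte and Baraniuk (2012) study uniform recovery with Kronecker designs, which is limited by the smaller factor. Three lines of work pass this barrier. Candès and Plan (2009) treat incoherent designs with a uniformly random support and random signs. Roth et al. (2018) treat hierarchical sparsity, where the active blocks must be few relative to one dimension of the data. Dasarathy et al. (2015) recover matrices with few nonzero entries per row and column, using designed sparse binary matrices with $NT$ of order $dP\log^2P$. Our condition on $d$ follows their notion of distributed sparsity. These results give no sharp selection threshold and do not include latent factors.

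Tangent-space certificates for low-rank plus sparse problems appear in Chandrasekaran et al. (2011) and, with a one-sided design, in Mardani et al. (2013). Moon and Weidner (2018) remove nuclear norm bias by iteration when the number of regressors is fixed. Chen, Ma and Yu (2026) study inference with interactive and high-dimensional confounding. Agarwal, Choi and Yuan (2026) use row and column covariates through sieve projections. Ruecker, Vogt and Linton (2026) study the lasso with interactive fixed effects, and note that their verification of the restricted eigenvalue condition does not extend to interaction terms.

The screened estimator borrows the use of fully observed rows and columns from Bai and Ng (2021), and marginal screening from Fan and Lv (2008). Lemma B.3 is a two-way version of the leave-one-out method, as used by El Karoui et al. (2013).

## Appendix B: Proofs

### B.1 Additional notation

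We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for the spectral norm, and $\|\cdot\|_\infty$ for the largest absolute entry. The space $\mathbb R^S$ consists of the $P\times Q$ matrices supported on $S$. Note that $n\asymp N^2$ and $\ell\asymp\log N$. A bound holds *with overwhelming probability* (w.o.p.) if, for every $K$, it holds with probability at least $1-N^{-K}$ for large $N$, with a constant depending on $K$. Polynomially many such bounds hold simultaneously.

Let $\mathcal P$ be the orthogonal projection onto the matrices that vanish outside $\mathcal O$ and are orthogonal to $\mathcal T$. Its rank is $n-O(N)$. Put
$$h=\sqrt nH,\qquad \mu=\sqrt n\lambda_H,\qquad E=\operatorname{sgn}H^*,\qquad \Psi h=XhZ/\sqrt n .$$
Since $XhZ-\tilde Xh\tilde Z\in\mathcal T$,
$$\Phi h:=\mathcal P\Psi h=\mathcal P(\tilde Xh\tilde Z)/\sqrt n .$$
The columns of $\Phi$ are $\phi_{pq}=\mathcal P(\tilde x_p\tilde z_q^\top)/\sqrt n$. Let $\Phi_S$ be its restriction to $\mathbb R^S$, and let $G=\Phi_S^\top\Phi_S$. Minimizing over $B$ turns (3) into
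$$\min_h\ \tfrac12|\mathcal PU-\Phi(h-h^*)|^2+\mu\|h\|_1. \tag{B.1}$$

We use the following facts, in which $g,g'$ are independent standard Gaussian vectors and $B$ is nonrandom.

**(G1)** If $\Xi$ is a standard Gaussian matrix with $O(N)$ columns, then $\|B\Xi\|\le|B|+C\sqrt N\|B\|$ in expectation and with probability $1-e^{-N}$. Also, $|Bg|\lesssim\sqrt\ell\,|B|$ w.o.p.

**(G2)** If a centered Gaussian vector has covariance at most $\kappa^2I$, the expectation of any norm of it is at most that of $\kappa g$. If it is an $N\times T$ matrix, its spectral norm is at most $C\kappa\sqrt N$ in expectation and with probability $1-e^{-N}$.

**(G3)** $\Pr\big(|g^\top Bg'|>\sqrt{2t}\,|B|+t\|B\|\big)\le2e^{-t}$. This is the sub-gamma tail bound obtained from
$$\mathbb Ee^{ug^\top Bg'}=\prod_i(1-u^2\sigma_i(B)^2)^{-1/2}\le\exp\frac{u^2|B|^2}{2(1-u\|B\|)},\qquad 0\le u<1/\|B\|.$$

**(G4)** (Pisier, 1986, Theorem 2.2.) For a Lipschitz map $f$ into a finite-dimensional normed space, $\mathbb E\|f(g)-\mathbb Ef(g)\|\le\frac\pi2\mathbb E\|\nabla f(g)g'\|$.

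**(G5)** (Bandeira, Boedihardjo and van Handel, 2023, Theorem 1.2.) Let $\mathsf G=\mathsf A_0+\sum_kg_k\mathsf A_k$ be self-adjoint of dimension $\mathsf d$. Let $\mathsf G_{\rm free}=\mathsf A_0\otimes1+\sum_k\mathsf A_k\otimes\mathsf s_k$, where $(\mathsf s_k)$ is a free semicircular family. Define
$$\varsigma^2=\Big\|\sum_k\mathsf A_k^2\Big\|,\qquad v=\sup_{|a|=1}\Big|\sum_ka_k\mathsf A_k\Big|,\qquad \varsigma_*^2=\sup_{|x|=|y|=1}\sum_k|\langle x,\mathsf A_ky\rangle|^2 .$$
With probability at least $1-e^{-t^2}$, every eigenvalue of $\mathsf G$ is within $C\{(v\varsigma)^{1/2}(\log\mathsf d)^{3/4}+\varsigma_*t\}$ of the spectrum of $\mathsf G_{\rm free}$.

### B.2 Proof of Theorem 1

For a nonrandom $b\in\mathbb R^S$, define
$$D=G^{-1}(\Phi_S^\top U-b),\qquad R=\mathcal PU-\Phi_SD, \tag{B.2}$$
so that $\Phi_S^\top R=b$. Put $\nu^2=2\ell(\sigma^2+|b|^2/n)$ and $m=\nu+\|b\|_\infty$. The results of this subsection about $D$ and $R$ also allow $\sigma=0$.

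**Proposition B.1.** *Under Assumption 1:*

*(i) $\max_{j\notin S}|\langle\phi_j,R\rangle|\le\nu+o_P(m)$ and $\|D\|_\infty\le m+o_P(m)$.*

*(ii) If $b=\mu E$ and $\nu\ge\mu$, then $\max_{j\notin S}|\langle\phi_j,R\rangle|\ge\nu-o_P(\nu)$.*

To deduce the theorem, take $b=\mu E$, so that $\nu=\mu\sqrt\theta$. By Lemma B.1 below, $G$ is invertible with probability tending to one.

In case (a), part (i) gives a constant $c>0$ such that $h^o=h^*+D$ satisfies
$$\max_{j\notin S}|\langle\phi_j,R\rangle|\le(1-c)\mu,\qquad\min_{j\in S}E_jh^o_j\ge c\mu \tag{B.3}$$
with probability tending to one. Hence $h^o$ meets the optimality conditions of (B.1). All solutions have the same residual. By (B.3) they vanish outside $S$, and since $G$ is invertible they equal $h^o$.

In case (b), a solution with signs $E$ would have residual $R$ and satisfy $\|\Phi^\top R\|_\infty\le\mu$. This contradicts part (ii). ∎

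The proposition rests on three lemmas. Let $\tilde Z_{[p]}$ consist of the rows $\tilde z_q^\top$ with $(p,q)\in S$, and let $\tilde X_{[q]}$ consist of the columns $\tilde x_p$ with $(p,q)\in S$. By (G1), with probability $1-e^{-cN}$,
$$\max_{p,q}\big\{\|\tilde Z_{[p]}\|,\|\tilde X_{[q]}\|,|\tilde x_p|,|\tilde z_q|\big\}\le C\sqrt N. \tag{B.4}$$
This implies $|D'\tilde Z|+|\tilde XD'|\lesssim\sqrt N|D'|$ for all $D'\in\mathbb R^S$.

**Lemma B.1 (Gram matrix).** *Suppose $s=o(n)$ and $d\le2N/\ell^4$. For each $\varepsilon>0$ and large $N$, $\Pr(\|G-I\|>\varepsilon)\le e^{-c(\varepsilon)N}$.*

*Proof.* Given $\tilde Z$, we have $\Phi_S=\sum_{i,p}\tilde X_{ip}\mathsf A_{ip}$, where $\mathsf A_{ip}D'=\mathcal P(e_ie_p^\top D'\tilde Z)/\sqrt n$.

The matrix $\sum\mathsf A_{ip}^\top\mathsf A_{ip}$ is block diagonal with blocks $\tilde Z_{[p]}\Sigma\tilde Z_{[p]}^\top/n$, where $\Sigma$ is defined by $w^\top\Sigma w=\sum_i|\mathcal P(e_iw^\top)|^2$. We have $0\preceq\Sigma\preceq NI$ and $\operatorname{tr}\Sigma=\operatorname{rank}\mathcal P$. Apply the Hanson–Wright inequality on a net of size $9^d$ in each block. This gives
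$$\Big\|\sum\mathsf A_{ip}^\top\mathsf A_{ip}-I\Big\|\le\varepsilon$$
with probability $1-e^{-c(\varepsilon)N}$.

Let $d_q$ be the number of elements of $S$ in column $q$. By (G1), with probability $1-e^{-N}$,
$$\Big\|\sum\mathsf A_{ip}\mathsf A_{ip}^\top\Big\|\le\frac1n\Big\|\sum_qd_q\tilde z_q\tilde z_q^\top\Big\|\lesssim\frac{s+dN}n=o(1).$$
On (B.4), for $|a|=|D'|=|M|=1$, we also have
$$\Big|\sum a_{ip}\mathsf A_{ip}\Big|^2\le\frac1n\sum_{(p,q)\in S}|a_{\cdot p}|^2|\tilde z_q|^2\lesssim\frac dN,\qquad \sum\langle M,\mathsf A_{ip}D'\rangle^2\le\frac{|D'\tilde Z|^2}n\lesssim\frac1N .$$

Apply (G5) to the self-adjoint dilation of the stacked matrix $\binom{\Phi_S}{I}$. The bounds above give $\varsigma\lesssim1$, $v\lesssim\ell^{-2}$ and $\varsigma_*\lesssim N^{-1/2}$. With $t=\varepsilon\sqrt N$, the distance in (G5) is $O(\varepsilon)$.

To find the free spectrum, write $\mathsf s_k=l_k+l_k^*$ with creation operators satisfying $l_k^*l_{k'}=\delta_{kk'}$. The operator $\sum\mathsf A_k\otimes l_k$ has Gram operator $\sum\mathsf A_k^\top\mathsf A_k\otimes1$. The operator $\sum\mathsf A_k\otimes l_k^*$ has norm $\|\sum\mathsf A_k\mathsf A_k^\top\|^{1/2}=o(1)$. Hence the spectrum of the free dilation lies within $O(\varepsilon)$ of $\{0,\pm\sqrt2\}$.

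The singular values of the stacked matrix are the square roots of the eigenvalues of $G+I$, so they are at least one. For small $\varepsilon$ they must all lie within $O(\varepsilon)$ of $\sqrt2$. Rescaling $\varepsilon$ proves the lemma. ∎

Given the covariates, define a norm $\rho=\rho_0+\rho_1+\rho_2$ on $\mathbb R^S$ by
$$\rho_0(D)=\|D\|,\qquad\rho_1(D)=\frac{\|\tilde XD\|+\|D\tilde Z\|}{\sqrt N},\qquad\rho_2(D)=\frac{\|\mathcal P(\tilde XD\tilde Z)\|+\|\mathbf P_{\mathcal O}(\tilde XD\tilde Z)\|}N .$$

**Lemma B.2 (Spectral norms).** *The matrices in (B.2) satisfy*
$$\rho(D)+\|R\|=O_P\Big(\sigma\sqrt N+\|b\|_\infty\big(d+\sqrt{s/N}\big)\Big).$$

*Proof.* Let $\Xi$ be an independent standard Gaussian element of $\mathbb R^S$, and put $w=\mathbb E[\rho(\Xi)\mid\tilde X,\tilde Z]$. For fixed $\Xi$, (G1) and (G2) give $\rho(\Xi)\lesssim\|\Xi\|+|\Xi|/\sqrt N$ outside an event of probability $4e^{-N}$. That event contributes an exponentially small amount to $\mathbb Ew$, because $\mathbb E\rho(\Xi)^2\le N^C$. The matrix Khintchine inequality gives $\mathbb E\|\Xi\|\lesssim\sqrt{d\ell}$. By Markov's inequality, with probability $1-e^{-cN}$,
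$$w\le\bar w:=C\big(\sqrt{d\ell}+\sqrt{s/N}\big)=o(\sqrt N).$$

Given the covariates, $G^{-1}\Phi_S^\top U$ is Gaussian with covariance $\sigma^2G^{-1}$. By (G2), its $\rho$-norm is $O_P(\sigma\bar w)$. Moreover $\|R\|\le\|\mathcal PU\|+C\rho(D)$ and $\|\mathcal PU\|=O_P(\sigma\sqrt N)$. It remains to treat $D=G^{-1}b$ with $\|b\|_\infty\le1$.

*Cutoff.* Let $\mathcal G$ be the set of $(\tilde X,\tilde Z)$ on which (B.4) holds, $\|G-I\|\le1/4$ and $w\le\bar w$. Put $\chi=(1-N^K\operatorname{dist}(\cdot,\mathcal G))_+$. For a large fixed $K$, the same bounds hold with doubled constants on the support of $\chi$. Let $a_i=\mathbb E[\chi\rho_i(D)]$ and $a=a_0+a_1+a_2<\infty$.

We apply (G4) to $\chi$ times each of the five matrices in $\rho(D)$. The derivative of $\chi$ vanishes almost everywhere on $\mathcal G$, so it contributes at most $N^Ce^{-cN}$.

*Means.* The cutoff is unchanged when one $\tilde x_p$ or $\tilde z_q$ changes sign. Each off-diagonal entry of $G^{-1}$ changes sign under some such flip. Thus $\mathbb E[\chi G^{-1}]$ is diagonal with entries in $[0,2]$, and $\|\mathbb E[\chi D]\|\le2d$. The other four matrices are odd in $\tilde X$ or in $\tilde Z$, so their means vanish.

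*Derivatives.* A dot denotes the derivative along an independent copy $(X',Z')$ of $(\tilde X,\tilde Z)$. Then
$$\dot D=-G^{-1}\big(\Phi_S^\top\dot\Phi_SD+\dot\Phi_S^\top\Phi_SD\big)$$
is conditionally Gaussian. The covariance of $\dot\Phi_SD$ is at most $(\|D\tilde Z\|^2+\|\tilde XD\|^2)I/n$. For $D'\in\mathbb R^S$, the variance of $\langle\dot\Phi_SD',\Phi_SD\rangle$ is at most
$$\|\Phi_SD\|^2\big(|D'\tilde Z|^2+|\tilde XD'|^2\big)/n\lesssim\rho_2(D)^2|D'|^2/N .$$
So $\dot D$ has covariance at most $C\rho(D)^2I/N$. By (G2), the conditional expectation of $\rho(\dot D)$ is at most $C\rho(D)\bar w/\sqrt N=o(1)\rho(D)$.

The remaining terms hold $D$ fixed and differentiate the outer factors. For $\rho_1$, (G1) bounds them by $C(|D|/\sqrt N+\|D\|)$, where $|D|\le2\sqrt s$. For $\rho_2$, (G2) bounds them by $C\rho_1(D)$. Collecting terms,
$$a_0\le2d+o(a+1),\qquad a_1\le C\big(\sqrt{s/N}+a_0\big)+o(a+1),\qquad a_2\le Ca_1+o(a+1).$$
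Hence $a\lesssim d+\sqrt{s/N}$. Markov's inequality completes the proof. ∎

For $S'\subset S$, let $R^{S'}$ be defined by (B.2) with $S'$ and $b_{S'}$, using a pseudoinverse if necessary. On the event $\|G-I\|\le1/2$,
$$|M-R^{S'}|\le2\,|\Phi_{S'}^\top M-b_{S'}|\qquad\text{for all }M\in\mathcal PU+\operatorname{range}\Phi_{S'} . \tag{B.5}$$
For $j=(p,q)$, let $S(j)$ be $S$ with row $p$ and column $q$ removed. Then $R^{S(j)}$ is independent of $(\tilde x_p,\tilde z_q)$.

**Lemma B.3 (Leaving out two covariates).** *W.o.p., for all $j$,*
$$|R-R^{S(j)}|\lesssim m\sqrt{d\ell},\qquad|\langle\phi_j,R^{S\setminus\{j\}}-R^{S(j)}\rangle|\lesssim m/\ell .$$

*Proof.* W.o.p., every $R^{S'}$ has norm at most $|U|+2|b|\lesssim mN/\sqrt\ell$.

Fix $S'\subset S$. Let $R^{(p)}$ and $R_{(q)}$ be the residuals for $S'$ without row $p$ and without column $q$. Let $\delta$ be the largest Frobenius distance from $R^{S'}$ to any of them. Since $R_{(q)}$ is independent of $\tilde z_q$, (G1) gives
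$$|R^{(p)}\tilde z_q|\le|R_{(q)}\tilde z_q|+2\delta|\tilde z_q|\lesssim mN+\delta\sqrt N .$$
Since $R^{(p)}\tilde z_q$ is independent of $\tilde x_p$, it follows that $|\langle\phi_{pq},R^{(p)}\rangle|\lesssim\sqrt\ell\,(m+\delta/\sqrt N)$. The matrix $R^{(p)}$ violates at most $d$ of the equations $\Phi_{S'}^\top M=b_{S'}$. By (B.5) and the symmetric argument for columns,
$$\delta\lesssim\sqrt{d\ell}\,\big(m+\delta/\sqrt N\big).$$
As $d\ell=o(N)$, we get $\delta\lesssim m\sqrt{d\ell}$ w.o.p. We use this for polynomially many sets $S'$. Removing first the row and then the column proves the first claim.

Now fix $j=(p,q)$. Let $S_1$ and $S_2$ be the elements of $S\setminus\{j\}$ in row $p$ and in column $q$. Put $\Delta_i=R^{S(j)\cup S_i}-R^{S(j)}$, so that $|\Delta_i|\lesssim m\sqrt{d\ell}$. The matrix $\Delta_1$ is independent of $\tilde z_q$, and $\Delta_2$ is independent of $\tilde x_p$. Therefore $|\Delta_1\tilde z_q|+|\Delta_2^\top\tilde x_p|\lesssim m\ell\sqrt d$. With (B.4), this gives
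$$|\Phi_{S_2}^\top\Delta_1|+|\Phi_{S_1}^\top\Delta_2|+|\langle\phi_j,\Delta_1\rangle|+|\langle\phi_j,\Delta_2\rangle|\lesssim m\ell\sqrt{d/N}\le m/\ell .$$

The matrix $R^{S(j)}+\Delta_1+\Delta_2$ satisfies the equations on $S(j)$ exactly. Its errors on $S_1$ and $S_2$ are $\Phi_{S_1}^\top\Delta_2$ and $\Phi_{S_2}^\top\Delta_1$. By (B.5), it is within $Cm/\ell$ of $R^{S\setminus\{j\}}$. Since $|\phi_j|\le C$, the second claim follows. ∎

*Proof of Proposition B.1.* Let $\Pi_S$ project onto the range of $\Phi_S$. The two terms in
$$R=(\mathcal P-\Pi_S)U+\Phi_SG^{-1}b \tag{B.6}$$
are orthogonal. Lemma B.1 gives $|R|^2=(1+o_P(1))(\sigma^2n+|b|^2)$. By Lemmas B.2 and B.3, $\max_j\|R^{S(j)}\|\le mN/\ell^3$ with probability tending to one.

*(i)* Apply (G3) conditionally on $R^{S(j)}$, with $t=\ell+\sqrt\ell$. The failure probabilities sum to at most $2e^{-\sqrt\ell}$ over all $PQ$ pairs. With Lemma B.3, we obtain
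$$\max_j|\langle\phi_j,R^{S\setminus\{j\}}\rangle|\le\nu+o_P(m).$$
For $j\notin S$, this is the first claim. For $j\in S$, we have $R^{S\setminus\{j\}}-R=D_j(I-\Pi_{S\setminus\{j\}})\phi_j$. Taking the inner product with $\phi_j$ gives
$$D_j=(G^{-1})_{jj}\big(\langle\phi_j,R^{S\setminus\{j\}}\rangle-b_j\big),$$
which proves the second claim.

*(ii)* Here $m\le2\nu$. Let $I$ consist of the $\lceil P/\ell\rceil$ rows, and $J$ of the $\lceil Q/\ell\rceil$ columns, with the fewest elements of $S$. Removing them from $S$ leaves a set $S_0$ with $|S\setminus S_0|\le4s/\ell$. Write $R^0=R^{S_0}$.

Compare (B.6) for $S$ and $S_0$. The first terms differ by $O_P(\sigma\sqrt s)$. The second term for $S_0$ is an orthogonal projection of the one for $S$, and both have squared norm $(1+o_P(1))\mu^2s$. Hence $|R-R^0|=o_P(\nu N/\sqrt\ell)$. Lemma B.2 also gives $\|R^0\|\le mN/\ell^3$ with probability tending to one.

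For $j=(p,q)\in I\times J$, the matrix $R^{S(j)}-R^0$ is independent of $(\tilde x_p,\tilde z_q)$. It is orthogonal to $R-R^{S(j)}$, so its Frobenius norm is at most $|R-R^0|$. By (G3) with $t=2\ell$ and Lemma B.3,
$$\max_{j\in(I\times J)\setminus S}|\langle\phi_j,R-R^0\rangle|=o_P(\nu). \tag{B.7}$$

The matrix $R^0$ is independent of all covariates indexed by $I$ and $J$, and $\|R^0\|/|R^0|=O_P(\ell^{-5/2})$. By the Hanson–Wright inequality and (G3), uniformly in $q,q'\in J$,
$$\langle R^0\tilde z_q,R^0\tilde z_{q'}\rangle=|R^0|^2\big(\mathbf 1\{q=q'\}+o_P(1)\big).$$
Given $R^0$ and $\tilde Z$, the variables $\langle\phi_j,R^0\rangle$ with $j\in I\times J$ are therefore Gaussian, with variances $(1+o_P(1))\nu^2/(2\ell)$ and correlations $o_P(1)$. Since $\log(|I||J|)\sim\ell$, Slepian's inequality shows that their maximum is at least $\nu-o_P(\nu)$.

By exchangeability within $I$ and within $J$, the location of this maximum is uniform on $I\times J$. It lies in $S$ with probability at most $d/|J|\to0$. Together with (B.7), this proves (ii). ∎

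### B.3 Estimated factor spaces

This subsection prepares the proofs of Theorems 2 and 3 under Assumptions 1–3. Put $k=\lfloor N/\ell^4\rfloor$.

**Lemma B.4.** *With probability tending to one, $|\Psi D'|\le C|D'|$ whenever $D'$ has at most $k$ nonzero entries outside $S$, and for all $B$ and $D'$,*
$$|B|+|D'|\le C\Big(|\mathbf P_{\mathcal O}(B+\Psi D')|+|P_{\mathcal T^\perp}B|+\|D'_{S^c}\|_1/\sqrt k\Big). \tag{B.8}$$

*Proof.* There are $e^{o(N)}$ ways to add at most $k$ entries to $S$. Hence (B.4) and Lemma B.1 hold for all enlarged supports simultaneously. The lemma also applies to the complete panel with $\mathcal P=I$. For $D'$ on any such support, we obtain $|D'|\le2|\Phi D'|$ and $|\tilde XD'\tilde Z|\lesssim N|D'|$. Assumption 2 gives
$$|XD'Z-\tilde XD'\tilde Z|\lesssim N\big(\rho_0(D')+\rho_1(D')\big)\lesssim N|D'|. \tag{B.9}$$
This proves the first claim.

Let $K_A$ be the map $y\mapsto AA_{\mathcal I_0}^+y_{\mathcal I_0}$, and define $K_F$ likewise. Both have bounded norm. Every $B\in\mathcal T$ satisfies $B=K_AB+(I-K_A)BK_F^\top$. The right side uses only entries in $\mathcal O$, so
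$$|B|\le C|\mathbf P_{\mathcal O}B|\qquad(B\in\mathcal T). \tag{B.10}$$

For $B\in\mathcal T$ we also have $|\Phi D'|\le|\mathbf P_{\mathcal O}(B+\Psi D')|$. These bounds prove (B.8) when $B\in\mathcal T$ and $D'$ has an enlarged support. For general $B$, split off $P_{\mathcal T^\perp}B$. For general $D'$, sort the entries outside $S$ by size into groups of $k$. The norms of all groups after the first sum to at most $\|D'_{S^c}\|_1/\sqrt k$, and the triangle inequality completes the proof. ∎

For $b=\mu E$ or $b=0$, let $D,R$ be given by (B.2) and put $h^o=h^*+D$. Let $B^o\in\mathcal T$ satisfy $\mathbf P_{\mathcal O}(Y-B^o-\Psi h^o)=R$, so that
$$\mathbf P_{\mathcal O}(B^o-L^*)=\mathbf P_{\mathcal O}(U-\Psi D)-R.$$
Take the inner product with $B^o-L^*$, which has rank at most $2r$ and is orthogonal to $R$. By (B.10) and (B.9),
$$|B^o-L^*|\lesssim\|\mathbf P_{\mathcal O}(U-\Psi D)\|\lesssim\|\mathbf P_{\mathcal O}U\|+\rho(D).$$
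Since $\mu\asymp\sqrt\ell$, Lemma B.2 and Assumption 2.4 yield
$$\|R\|+|B^o-L^*|=O_P(\sqrt N). \tag{B.11}$$

We say that $\mathcal T'=\mathcal T(A',F')$ has *error* $\epsilon$ if the projections onto the column spaces of $A'$ and $F'$ are within $\epsilon<1$ of those for $A$ and $F$ in spectral norm. Since $P_{\mathcal T'^\perp}B=P_{A'}^\perp BP_{F'}^\perp$, we then have
$$\|P_{\mathcal T'}-P_{\mathcal T}\|\le2\epsilon,\qquad|P_{\mathcal T'^\perp}L^*|\lesssim\epsilon^2N,\qquad|P_{\mathcal T'}M|\lesssim\epsilon\|M\|\ \text{ for }M\perp\mathcal T. \tag{B.12}$$

The next lemma is deterministic, so $\mathcal T'$ may depend on the data.

**Lemma B.5 (Stability).** *Suppose the conclusions of Lemma B.4 hold. For a convex function $f$, consider the objective*
$$\tfrac12|\mathbf P_{\mathcal O}(Y-B-\Psi h)|^2+f(B)+\mu\|h\|_1.$$
*Suppose $B'$, $h'\in\mathbb R^S$, $M=\mathbf P_{\mathcal O}M$ and $\mathcal T'$ satisfy:*

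1. *$|\mathbf P_{\mathcal O}(Y-B'-\Psi h')-M|\le\zeta$;*
2. *$f(B'+B)-f(B')-\langle M,B\rangle\ge\sqrt N|P_{\mathcal T'^\perp}B|-\zeta|B|$ for all $B$;*
3. *$\Psi_S^\top M=\mu E$, $\|\Psi_{S^c}^\top M\|_\infty\le(1-c)\mu$, and $\min_{j\in S}E_jh'_j\ge c\mu$.*

*There is a constant $c_0>0$ with the following properties. If $\mathcal T'$ has error at most $c_0$ and $\zeta\le c_0\sqrt k$, then every minimizer $(\hat B,\hat h)$, with residual $\hat R$, satisfies*
$$|\hat B-B'|+|\hat h-h'|+|\hat R-M|\le C\zeta. \tag{B.13}$$
*If also $\zeta\le c_0\mu$, then $\operatorname{sgn}\hat h=E$. The bound (B.13) holds without condition 3 if $h$ is restricted to $\mathbb R^S$ and the penalty $\mu\|h\|_1$ is replaced by $\langle\Psi_S^\top M,h\rangle$.*

*Proof.* Put $B=\hat B-B'$, $D'=\hat h-h'$ and $V=\mathbf P_{\mathcal O}(B+\Psi D')$. Comparing objective values and using condition 1,
$$\tfrac12|V|^2+\big[f(\hat B)-f(B')-\langle M,B\rangle\big]+\big[\mu\|\hat h\|_1-\mu\|h'\|_1-\langle\Psi^\top M,D'\rangle\big]\le\zeta|V| .$$
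The second bracket is at least $c\mu\|D'_{S^c}\|_1$ by condition 3. In the restricted version, the corresponding bracket and $D'_{S^c}$ are both zero.

Let $\xi=|P_{\mathcal T'^\perp}B|+\|D'_{S^c}\|_1/\sqrt k$. For small $c_0$, (B.8) and (B.12) give $|B|+|D'|\le C(|V|+\xi)$. With condition 2,
$$\tfrac12|V|^2+c\sqrt k\,\xi\le C\zeta(|V|+\xi).$$
Hence $|V|\le C\zeta$ and $\xi\le C\zeta^2/\sqrt k\le C\zeta$, which proves (B.13).

The columns of $\Psi$ have bounded norm. If $\zeta\le c_0\mu$, it follows that $\|\Psi_{S^c}^\top\hat R\|_\infty<\mu$, so $\hat h$ vanishes outside $S$. On $S$ it has the signs of $h'$. ∎

### B.4 Proof of Theorem 2

Put $\mu_L=n\lambda_L$. The panel is complete, so $\mathcal P=P_{\mathcal T^\perp}$. For a matrix $L$ with compact singular value decomposition $U_L\Sigma_LV_L^\top$, write $\operatorname{pol}L=U_LV_L^\top$.

*Part (a).* We first solve a linearized problem. Let $\omega=\Psi^\top\operatorname{pol}L^*$, so that $|\omega_{pq}|\le|P_Ax_p||P_Fz_q|/\sqrt n$. Write $\gamma_p,\gamma_q'$ for the columns of $\Gamma_X,\Gamma_Z$. The bound on these columns gives $\|\omega\|_\infty=O_P(N^{-1/2})$ and
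$$\mathbb E|\omega_S|^2\lesssim\sum_{(p,q)\in S}\big(|\gamma_p|^2+N^{-1}\big)\big(|\gamma'_q|^2+N^{-1}\big)\lesssim\frac d{\sqrt N}+\frac s{N^2}=o(1).$$
Thus $b'=\mu_L\omega_S$ satisfies $\|b'\|_\infty=o_P(\mu)$ and $|b'|=o_P(\mu_L)$.

The vector $b'$ is a function of $(P_A\tilde X,\tilde ZP_F)$, whereas $\Phi$ is a function of $(P_A^\perp\tilde X,\tilde ZP_F^\perp)$. They are therefore independent. Proposition B.1(i), applied conditionally on $b'$ with $\sigma=0$, gives
$$\|G^{-1}b'\|_\infty+\|\Phi_{S^c}^\top\Phi_SG^{-1}b'\|_\infty=o_P(\mu).$$

Take $(B^o,h^o,R)$ for $b=\mu E$ and set
$$h'=h^o+G^{-1}b',\qquad M=R-\Phi_SG^{-1}b'+\mu_L\operatorname{pol}L^*,\qquad B^\sharp=Y-\Psi h'-M .$$
Then $\Psi_S^\top M=\mu E$ and $\|\Psi_{S^c}^\top(M-R)\|_\infty=o_P(\mu)$. We also have $B^\sharp\in\mathcal T$. By (B.11), $|B^\sharp-L^*|=O_P(\mu_L)$ and $\|P_{\mathcal T^\perp}M\|=o_P(\mu_L)$.

In bases adapted to the column spaces of $A$ and $F$, the lower right block of $B^\sharp$ is zero. Replace it by $B^\sharp_{21}(B^\sharp_{11})^{-1}B^\sharp_{12}$. This gives a matrix $B'$ of rank $r$ with $|B'-B^\sharp|=O_P(\mu_L^2/N)$. Let $\mathcal T'$ be defined by the singular vectors of $B'$.

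The nonzero singular values of $L^*$ are of order $N$. By standard singular subspace perturbation bounds, the error of $\mathcal T'$ and $|\operatorname{pol}B'-\operatorname{pol}L^*|$ are $O_P(\mu_L/N)$. With (B.12),
$$|P_{\mathcal T'}M-\mu_L\operatorname{pol}B'|=O_P(\mu_L^2/N),\qquad\|P_{\mathcal T'^\perp}M\|=o_P(\mu_L).$$
The nuclear norm satisfies
$$\|B'+B\|_*\ge\|B'\|_*+\langle\operatorname{pol}B',B\rangle+\|P_{\mathcal T'^\perp}B\|_* .$$
Hence conditions 1 and 2 of Lemma B.5 hold for $f=\mu_L\|\cdot\|_*$, with $\zeta=O_P(\mu_L^2/N)=o_P(\mu)$.

If $\limsup\theta<1$ and $H_{\min}\ge2\lambda_H$, condition 3 follows from (B.3), and selection is correct. By (B.13), at most $r$ singular values of $\hat R$ reach $\mu_L$. Since $\hat R\in\mu_L\partial\|\hat L\|_*$, this implies $\operatorname{rank}\hat L\le r$. The reverse inequality follows from $|\hat L-L^*|=o_P(N)$.

If $\liminf\theta>1$, a solution with signs $E$ would also solve the restricted problem in Lemma B.5. Then (B.13) and Proposition B.1(ii) give $\|\Psi^\top\hat R\|_\infty>\mu$, which contradicts optimality.

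*Part (b).* The relevant covariates are unconfounded. Lemma B.1, applied with the projections $I$ and $\mathcal P$, shows that both $\Psi_S^\top\Psi_S$ and $G$ equal $I+o_P(1)$. Hence $\|P_{\mathcal T}\Psi_S\|=o_P(1)$.

At each grid point, let $\hat R$ be the residual of (2) with $H$ restricted to $\mathbb R^S$. It is unique and independent of $(\tilde x_{p_0},\tilde z_{q_0})$. By (G1) and (G3), w.o.p. at all grid points,
$$(\Psi^\top\hat R)_{p_0q_0}=\gamma^2A^\top\hat RF/\sqrt n+O\big(\ell\|\hat R\|/\sqrt N\big). \tag{B.14}$$

Suppose that at some grid point a solution has signs $E$ and $|\hat H|\le K$. Its residual is $\hat R$, and it is obtained by truncating at $\mu_L$ the singular values of
$$Y_1=L^*+U-\Psi_S(\hat h-h^*).$$
We have $|\hat h-h^*|\lesssim N$. Therefore $\|Y_1\|\lesssim N$ and $|P_{\mathcal T}(Y_1-L^*)|=o_P(N)$, uniformly over the grid.

Write $L^*=\sigma_1uv^\top$ with $\sigma_1\asymp N$, and put $\bar\mu=\min(\mu_L,\sigma_1)$. Then $\|\hat R\|\lesssim\bar\mu$. Let $\breve Y_1$ be the self-adjoint dilation of $Y_1$, and let $y=(u,v)/\sqrt2$. We have $|\breve Y_1y-\sigma_1y|=o_P(N)$, so the spectral measure of $y$ has mass $1-o_P(1)$ within $o_P(N)$ of $\sigma_1$. The dilation of $\hat R$ is $\breve Y_1$ with its eigenvalues truncated to $[-\mu_L,\mu_L]$. Consequently $u^\top\hat Rv=(1+o_P(1))\bar\mu$.

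The optimality condition at $(p_0,q_0)$ and (B.14) now give $\mu\ge c\bar\mu$. The optimality conditions on $S$ give
$$\mu\sqrt s=|\Psi_S^\top\hat R|\le2|\hat R|\lesssim\sqrt N\,\bar\mu .$$
Thus $s\lesssim N$, a contradiction. ∎

### B.5 Proof of Theorem 3

*Step 1.* We treat $\hat A$; the argument for $\hat F$ is symmetric. In this step only, all time-indexed objects are restricted to $\mathcal J_0$. Let $\gamma'_q$ be column $q$ of $\Gamma_Z$ and put $\eta_q=|\gamma'_q|+|H^*_{\cdot q}|$, so that $\sum_q\eta_q^2\le C$.

With $v_1=F^\top z_q$ and $v_2=H^*Zz_q$, we have
$$Yz_q=A(v_1+\Gamma_Xv_2)+\tilde Xv_2+Uz_q .$$
The vectors $v_1,v_2$ are independent of $\tilde X$. So w.o.p. the first two terms together have norm of order $\sqrt N(|v_1|+|v_2|)$, and $|Uz_q|\lesssim N$. Since $v_2=H^*\Gamma_Z^\top v_1+H^*\tilde Zz_q$, we have $|v_1|+|v_2|\asymp|v_1|+|H^*\tilde Zz_q|$. By (G1), w.o.p.,
$$v_1=F^\top F\gamma'_q+O(\sqrt{N\ell}),\qquad H^*\tilde Zz_q=|\mathcal J_0|H^*_{\cdot q}+O(\sqrt{N\ell}).$$
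Therefore
$$cN^{3/2}\eta_q-CN\sqrt\ell\le|Yz_q|\le CN^{3/2}\eta_q+CN\sqrt\ell .$$
The set of kept series thus lies between the two nonrandom sets
$$J^-=\{q:\eta_q\ge C\ell/\sqrt N\},\qquad J^+=\{q:\eta_q\ge c\ell/\sqrt N\},$$
and $|J^+|\lesssim N/\ell^2$.

Let $\Pi$ project onto the orthogonal complement of the kept series. Let $H^-$ be $H^*$ with the columns in $J^-$ set to zero. Then
$$Y\Pi=AF^\top\Pi+(XH^-Z+U)\Pi .$$
Each row of $H^-$ has at most $d$ nonzero entries, so $\|H^-\|\le\sqrt d\max_q|H^-_{\cdot q}|\lesssim\ell\sqrt{d/N}$. By (G1),
$$\|XH^-Z+U\|\lesssim N\|H^-\|+\sqrt N\lesssim\ell\sqrt{dN}\le N^{3/4}.$$

Since $|J^+|=o(N)$, the matrix $[F,(\tilde z_q)_{q\in J^+}]$ has smallest singular value at least $c\sqrt N$ w.o.p. For a unit vector $v$ and any $\beta$ supported on $J^+$,
$$|Fv-Z^\top\beta|\ge c\sqrt N\big(|v-\Gamma_Z\beta|+|\beta|\big)\gtrsim\sqrt N .$$
Hence the $r$th singular value of $AF^\top\Pi$ is at least $cN$. By the inequalities of Weyl and Wedin, step 1 finds $r$ factors, and its space has error $O_P(\ell\sqrt{d/N})$.

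*Steps 2 and 3.* Suppose (3) is solved with a space $\mathcal T'$ of error $\epsilon=o_P(1)$. Take $(B^o,h^o,R)$ for $b=\mu E$. In Lemma B.5, let $f$ be zero on $\mathcal T'$ and infinite elsewhere, and let
$$B'=P_{\mathcal T'}B^o,\qquad h'=h^o,\qquad M=R.$$
By (B.11) and (B.12),
$$|B'-B^o|+|P_{\mathcal T'}R|=O_P(\epsilon^2N+\epsilon\sqrt N).$$
So conditions 1 and 2 hold with $\zeta=O_P(1+\epsilon^2N)$. Condition 3 follows from (B.3).

In step 2, $\zeta=O_P(d\ell^2)=o_P(\sqrt k)$ by Assumption 2.4. Then (B.13) and (B.11) give $|\hat B-L^*|=O_P(\sqrt N)$. The updated space therefore has $r$ factors and error $O_P(N^{-1/2})$. In step 3, $\zeta=O_P(1)=o_P(\mu)$, so Lemma B.5 gives correct selection.

*Step 4.* Work on the event of correct selection, and now take $(B^o,h^o,R)$ for $b=0$. This is the least squares fit on $\mathcal T\times\mathbb R^S$. The restricted version of Lemma B.5 applies with $\zeta=O_P(1)$. Hence the fitted matrix $\hat Y$ satisfies
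$$|\hat Y-B^o-\Psi h^o|=O_P(1),$$
where the norm is over all cells.

Given the covariates, $B^o-L^*+\Psi(h^o-h^*)=\mathcal KU$ for a linear map $\mathcal K$. The matrix $\mathbf P_{\mathcal O}\mathcal KU$ is an orthogonal projection of $U$, so Lemma B.4 gives $\|\mathcal K\|\le C$. Finally,
$$|\mathcal M|\,\hat\tau-\sum_{(i,t)\in\mathcal M}\Theta_{it}=\langle W,U-\mathcal KU\rangle-\langle W,\hat Y-B^o-\Psi h^o\rangle .$$
The first term is conditionally Gaussian with mean zero and variance at most $C|\mathcal M|$. The second is $O_P(|\mathcal M|^{1/2})$ by the Cauchy–Schwarz inequality. Dividing by $|\mathcal M|$ completes the proof. ∎
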